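# The Exact Query Exponent of Training-Free Restoration with Linear Stochastic Evolution Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based model is trained to reverse one forward equation, but it is often used, without retraining, to invert other degradations. We determine how far the choice of a linear forward equation can help. We work at finite resolution $d$, with time-dependent operators that need not commute and a linear observation with Gaussian noise. The cost is the number of score evaluations needed for posterior sampling. It is taken in the worst case over data satisfying a sub-Gaussian-type moment bound and over score models with mean squared error $e^{-K}$. For a sufficiently wide training window of polynomial length and $\log d\lesssim K\le d$, the logarithm of the cost is $\Delta(K)+O(K+\sqrt{d\log d})$, where $\Delta(K)$ is an explicit matrix distance between the observation and the forward equation. The lower bound holds for all adaptive algorithms, and a two-stage particle sampler attains it. For inpainting with isotropic noise and a white spectrum, we obtain the exact first- and second-order terms. Averaged over masks, no linear evolution operator improves the first-order term. For nearly matched observations, we locate the accuracy at which the leading term vanishes.

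## 1 Introduction

Lim et al. [1] extend the SDE framework of [2] to stochastic evolution equations with time-dependent operators. One of their models, HDM-SPDE, uses heat dissipation [3] as its drift. They observe that it can inpaint, deblur and depixelate images without additional training, and that a variance-preserving (VP) model fails at the last two tasks. They suggest exploring other evolution operators for such inductive biases.

This raises a quantitative question. Given a forward equation and a degradation, how many evaluations of the trained score operator does restoration require? For isotropic noise, posterior sampling is known to be hard under cryptographic assumptions [4] and tractable under a condition linking the prior and the measurement [5]. These results neither identify the exponent nor describe its dependence on the evolution operator.

**Contributions** We answer the question for linear equations at finite resolution. All results concern the worst-case query model of Section 2.1, under the window and accuracy assumptions of Theorem 2.1.

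- We prove matching lower and upper bounds on the query exponent, including its dependence on the score accuracy (Theorem 2.1). Its leading term has a closed form (Corollary 2.2).
- For isotropic noise and observations with two signal-to-noise levels, we compute the second-order term and a sharp transition in the accuracy (Corollary 2.3).
- For a white spectrum, heat dissipation has an exponential advantage over the VP-SDE on its own blur, but it remains exponentially costly for super-resolution. No linear operator has a first-order advantage on random inpainting masks (Example 2.1, Corollary 2.4).

## 2 The Cost of Restoration from a Score Operator

### 2.1 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The letter $C$ denotes absolute constants.

**Data** Fix a power spectrum $\mathbf C\succ0$ and write $\mathbf X_0=\mathbf C^{1/2}\theta\in\mathbb R^d$. The law $\nu$ of $\theta$ belongs to the class $\mathcal P$ defined by

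$$\mathbb E\,(\theta^\top Q\theta-\operatorname{Tr}Q)_+\le4\|Q\|_2\qquad\text{for all }Q\succeq0. \tag{1}$$

This implies $\mathbb E\,\theta\theta^\top\preceq5\mathbf I$. The class contains every law with $\mathbb Ee^{\langle x,\theta\rangle}\le e^{|x|^2/2}$ for all $x$. Indeed, for such laws the excess in (1) exceeds $2\|Q\|_2(\sqrt s+s)$ with probability at most $e^{-s}$ [20].

**Forward Equation** Let $\mathrm d\mathbf X_t=\mathbf B_t\mathbf X_t\,\mathrm dt+\mathbf G_t\,\mathrm d\mathbf W_t$ on $[0,T]$, with continuous coefficients and invertible $\mathbf G_t$. Let $\mathbf M_t$ be the fundamental matrix of $\mathbf B_t$. Then

$$U_t:=\mathbf C^{-1/2}\mathbf M_t^{-1}\mathbf X_t=\theta+\int_0^t\mathbf C^{-1/2}\mathbf M_s^{-1}\mathbf G_s\,\mathrm d\mathbf W_s .$$

Denote the covariance of the integral by $\Gamma_t^{-1}$. The precision $\Gamma_t$ is continuous and strictly decreasing, and it tends to infinity as $t\to0$. Put

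$$\mathbf F_t=\Gamma_t^{1/2},\qquad \Pi_t=\mathbf I+\Gamma_t,\qquad J_t=\tfrac12\log\det\Pi_t .$$

**Score Models** By Tweedie's formula, evaluating the score operator of [1] is equivalent to evaluating $m_t(u)=\mathbb E[\theta\mid U_t=u]$. A *score model* is a measurable map $\hat m_t(u)$ defined on a training window $t\in[t_0,T]$. Its noise-prediction error is

$$\operatorname{err}(t)=\mathbb E\,|\mathbf F_t(\hat m_t(U_t)-m_t(U_t))|^2 .$$

Let $\ell=\log\det\Gamma_{t_0}-\log\det\Gamma_T$ be the length of the window. The model is *$K$-accurate* if

$$\frac1\ell\int_{t_0}^T\operatorname{err}(t)\,|\mathrm d\log\det\Gamma_t|\le e^{-K}. \tag{2}$$

**Restoration** We observe $O=\mathbf A\theta+Z'$, where $Z'$ is standard Gaussian. After passing to a sufficient statistic and padding with noise, we may take $\mathbf A$ to be square. Put

$$\Pi=\mathbf I+\mathbf A^\top\mathbf A,\qquad J=\tfrac12\log\det\Pi .$$

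An algorithm knows $\mathbf C$, $\mathbf A$, $K$ and the forward equation. It receives $O$, evaluates $\hat m$ at adaptively chosen points $(t,u)$, and returns $\hat\theta$. It *succeeds* if $\hat\theta$ can be coupled with a variable $\theta'$, whose law given $O$ is the posterior, so that

$$\mathbb P\big(|\Pi^{1/2}(\hat\theta-\theta')|>1\big)\le1/10. \tag{3}$$

Let $\mathsf N(K)$ be the least query budget with which some randomized algorithm succeeds for every $\nu\in\mathcal P$ and every $K$-accurate model.

### 2.2 The Query Exponent

For positive definite $P$ and $Q$, define

$$\delta(P,Q)=\tfrac12\sum_i\big(\log\lambda_i(Q^{-1}P)\big)_+,\qquad\operatorname{dist}(P,Q)=\max\{\delta(P,Q),\delta(Q,P)\}.$$

An accurate model remains usable on inputs that are somewhat atypical for the forward equation. To quantify this, let $(\theta,Z)$ be centered Gaussian with a $2d\times2d$ covariance $\Sigma$. Its relative entropy from the standard Gaussian, and the posterior precision of $\theta$ given $\mathbf F_t\theta+Z$, are

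$$D(\Sigma)=\tfrac12\big(\operatorname{Tr}(\Sigma-\mathbf I)-\log\det\Sigma\big),\qquad\Pi_t(\Sigma)=\binom{\mathbf I}{-\mathbf F_t}^{\!\top}\Sigma^{-1}\binom{\mathbf I}{-\mathbf F_t}.$$

Let $\mathcal S(K)=\{\Sigma\succ0:\Sigma_{11}=\mathbf I,\ D(\Sigma)\le K\}$, where $\Sigma_{11}$ is the $\theta$-block. Define

$$\Delta(K)=\inf_{t\in(0,T]}\ \inf_{\Sigma\in\mathcal S(K)}\operatorname{dist}(\Pi_t(\Sigma),\Pi). \tag{4}$$

**Theorem 2.1** (Query Exponent). *There are absolute constants $C_0$ and $C$ with the following property. Put $L=\log(d+\ell)$ and $\mathcal E=K+\sqrt{dL}$. Suppose that $J\ge1$, that $C_0L\le K\le d$, and that the window is wide in the sense that*

$$\operatorname{Tr}\Gamma_T\le e^{-K},\qquad\Gamma_{t_0}\succeq C_0d\,(\Pi+\Gamma_t)\ \text{ whenever }J_t\le C_0(J+d). \tag{W}$$

*Then*

$$\big|\log(1+\mathsf N(K))-\Delta(K)\big|\le C\mathcal E .$$

*The lower bound remains true if the radius $1$ in (3) is replaced by $\sqrt d/2$.*

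Appendices B and C prove the two bounds. For Gaussian data, the Wiener filter has error about $\sqrt d$ in the norm of (3), and it uses no queries. In our hard instance, the observation identifies the image with high probability. Nevertheless, below the threshold no algorithm can reliably halve the error of that filter.

**Corollary 2.2** (Closed Form). *Under the same assumptions, let $t_*$ solve $J_{t_*}=J$. Then*

$$\Delta(0)=\tfrac14\big\|\log(\Pi^{-1/2}\Pi_{t_*}\Pi^{-1/2})\big\|_1\le J,\qquad\log(1+\mathsf N(K))=\Delta(0)+O(\sqrt{dK}).$$

Thus the leading cost is found by running the forward equation until it retains as much information as the observation, and then comparing the two posterior covariances.

### 2.3 Applications of Theorem 2.1

The assumptions of Theorem 2.1 remain in force. Appendix D proves the corollaries.

#### 2.3.1 Isotropic SDEs

**Corollary 2.3** (Second-Order Term). *Suppose that every $\Gamma_t$ is a scalar matrix. Let $\Pi$ have the eigenvalue $e^{2(\alpha+\mu)}$ with multiplicity $pd$ and the eigenvalue $e^{2\alpha}$ with multiplicity $(1-p)d$, where $\alpha,\mu\ge0$ and $0<p<1$. Put*

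$$\alpha_*=\alpha+p\mu,\qquad V=\tfrac12(1-e^{-4\alpha_*}).$$

*If $\alpha_*\ge\alpha_0>0$ and $K\le cd$, then*

$$\log(1+\mathsf N(K))=\Big[p(1-p)\mu d-\sqrt{2p(1-p)V\,dK}\Big]_++O(\mathcal E). \tag{5}$$

*Here $c>0$ and the implied constant depend only on $p$ and $\alpha_0$.*

The number $V$ is the dispersion of the Gaussian channel [19] at time $t_*$.

For $\mathbf C=\mathbf I$, inpainting with a fraction $p$ of observed pixels is the case $\alpha=0$. The first term of (5) is then $(1-p)J$, whereas importance sampling from a Gaussian prior needs about $e^J$ proposals [14]. The second term dominates the error when $L\ll K\ll d$.

For a nearly matched observation, fix $p$ and $\alpha>0$, and let $\sqrt{L/d}\ll\mu\ll1$. Put $K_c=p(1-p)\mu^2d/(2V)$. If $K/K_c\to x\in(0,\infty)$, then

$$\frac{\log(1+\mathsf N(K))}{\Delta(0)}\longrightarrow(1-\sqrt x)_+ .$$

So the leading term disappears exactly at the accuracy $e^{-K_c}$.

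#### 2.3.2 Parabolic SPDEs

**Example 2.1** (Heat Dissipation). Consider equation (21) of [1] on square images, with $\mathbf C=\mathbf I$ and fixed $k$ and $\sigma>0$. Let $a_i\in[\sigma,\sigma+2\pi^2]$ be the eigenvalues of $\sigma\mathbf I$ minus the Laplacian, and let $\tau(t)=\int_0^tb$. In the cosine basis,

$$\Gamma_t=\operatorname{diag}\Big(\frac{a_i^{k+1}}{e^{2a_i\tau(t)}-1}\Big).$$

For bounded $\|\mathbf A\|$, condition (W) can be met with $\tau(t_0)$ of order $1/d$ and $\tau(T)$ of order $K$, so $L=O(\log d)$. The same holds for the VP-SDE. For a diagonal observation, Corollary 2.2 gives

$$\Delta(0)=\tfrac14\sum_i\big|\log\Pi_{ii}-\log(\Pi_{t_*})_{ii}\big|. \tag{6}$$

Take $K=O(\log d)$ and let $d\to\infty$.

*Matched blur.* Let $\mathbf A=\mathbf F_t$ for a fixed value of $\tau(t)$. The SPDE model needs only polynomially many evaluations, since one run of the reverse chain of Lemma 3.1 suffices. For the VP-SDE, $\Pi_{t_*}$ is scalar, while $\Pi_{ii}$ is a fixed nonconstant analytic function of $a_i$. Hence (6) is $\Theta(d)$, and the VP model needs $e^{\Theta(d)}$ evaluations.

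*Super-resolution.* Let $\mathbf A$ keep a fixed fraction of the frequencies, at a fixed signal-to-noise ratio, and discard the rest. Then $\tau(t_*)$ stays in a compact subset of $(0,\infty)$. Each discarded frequency contributes at least a positive constant to (6). Hence the SPDE model also needs $e^{\Theta(d)}$ evaluations. $\square$

#### 2.3.3 Arbitrary Linear Operators

**Corollary 2.4** (Limits of Operator Design). *Fix any forward equation as in Section 2.1.*

1. *Let $\mathbf C=\mathbf I$, and let $\mathbf A$ observe a uniformly random set of $pd$ coordinates at a common signal-to-noise ratio. Then $\mathbb E\,\Delta(0)\ge(1-p)J$, with equality for the VP-SDE.*
2. *If two observations $\Pi$ and $\Pi'$ have the same determinant, then their exponents satisfy $\Delta(0)+\Delta'(0)\ge\operatorname{dist}(\Pi,\Pi')$.*

## 3 A Sampler That Attains the Exponent

### 3.1 The Reverse Chain

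Take a grid $T=s_0>\dots>s_m=t_0$. Put $\xi_i=\Gamma_{s_i}U_{s_i}$ and $R_i=\Gamma_{s_{i+1}}-\Gamma_{s_i}$. The reverse chain $\hat P$ is

$$\xi_0\sim\mathcal N(0,\Gamma_T),\qquad\xi_{i+1}\sim\mathcal N\big(\xi_i+R_i\hat m_{s_i}(U_{s_i}),\,R_i\big).$$

Let $P$ be the true law of the process on the grid.

**Lemma 3.1.** *Fix $t\in(t_0,T]$, and use $\hat m(u)=u$ in place of the model at the times $T$ and $t$. There is a random grid containing $t$, with $m\le\ell d^2e^K+3$, such that $\mathrm{KL}(P\|\hat P)\le C(1+\ell)e^{-K}$ with probability at least $0.99$.*

### 3.2 Two-Stage Resampling

**Tilted Channel** Put $\eta=1/400$ and $K'=K-C_2(\sqrt K+L)$. The absolute constant $C_2$ is fixed in Appendix C, and $C_0$ is chosen after it, so that $K'\ge0$. Lemma A.1(ii) provides $t$ and $\Sigma\in\mathcal S(K')$, with spectrum in $[1/4,4]$, such that

$$\operatorname{dist}(\Pi_t(\Sigma),\Pi)\le\Delta(K)+C\mathcal E .$$

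Since $\Delta(K)\le J$ and $\Pi_t(\Sigma)\succeq\Pi_t/4$, we have $J_t\le2J+Cd$. Hence (W) applies to this $t$.

Write $w=U_{t_0}$, and set

$$\mathbf S=(\mathbf I-\mathbf F_t\Gamma_{t_0}^{-1}\mathbf F_t)^{-1/2},\qquad\mathbf F=\mathbf S\mathbf F_t,\qquad y=\mathbf FU_t .$$

Under $P$, the law of $y$ given $w$ is $\mathcal N(\mathbf Fw,\mathbf I)$. With $H=\Sigma_{21}$ and $\Xi=\Sigma_{22}-HH^\top$, define the tilted channel

$$k(y\mid w)=\mathcal N\big(y;(\mathbf F+H)w,\Xi\big).$$

Let $r(w,y)$ be its density ratio to the true channel, and put $\Pi'=\mathbf I+(\mathbf F+H)^\top\Xi^{-1}(\mathbf F+H)$.

**Coupling with the Observation** Diagonalize $\Pi$ and $\Pi'$ simultaneously by congruence. Let $\Pi_\vee$ be $(1+1/d)$ times their entrywise maximum in that basis, and put $\Gamma_\vee=\Pi_\vee-\mathbf I$. Draw $x\sim\mathcal N(w,\Gamma_\vee^{-1})$, and then draw independently

$$o\sim\mathcal N\big(\mathbf Ax,\ \mathbf I-\mathbf A\Gamma_\vee^{-1}\mathbf A^\top\big),\qquad y\sim\mathcal N\big((\mathbf F+H)x,\ \Xi-(\mathbf F+H)\Gamma_\vee^{-1}(\mathbf F+H)^\top\big).$$

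Both covariances are positive definite, because $\Pi_\vee\succ\Pi$ and $\Pi_\vee\succ\Pi'$. This defines a Gaussian density $k(y,o\mid w)$ whose marginals are $k(y\mid w)$ and $\mathcal N(\mathbf Aw,\mathbf I)$. We write $g$ for the densities obtained from it when $w\sim\mathcal N(0,\mathbf I)$.

Let $v$ be the path on the grid times in $[t,T]$, which includes $y$. Let $f(v\mid y)$ be the forward density of the rest of $v$ given $y$. For thresholds $B$ and $B_1$ fixed in Appendix C, set

$$b(w,y,o)=r\,\frac{k(o\mid w,y)}{g(o\mid y)}\;\mathbf 1\Big\{r\le B,\ \frac{k(o\mid w,y)}{g(o\mid y)}\le B_1\Big\}.$$

**Algorithm 1** (input $o$; $n=\lceil2BB_1/\eta^3\rceil$ particles).

1. For $i\le n$, draw $y_i\sim g(\cdot\mid o)$ and $v_i\sim f(\cdot\mid y_i)$. Compute $a_i=\hat P(v_i)/\big(g(y_i)f(v_i\mid y_i)\big)$.
2. For $j\le n$, independently pick an index $i_j$ with probability proportional to $a_{i_j}$. Run the reverse chain from $y_{i_j}$ to $w_j$, and compute $b_j=b(w_j,y_{i_j},o)$.
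3. Return $w_j$ with probability proportional to $b_j$. Return $0$ if every $b_j$ vanishes.

The algorithm makes at most $2nm$ evaluations. The first stage pays for the information in $y$ that $o$ lacks, and the second pays for the converse. Resampling makes the two costs add rather than multiply, which explains the maximum in $\operatorname{dist}$.

## 4 Related Works

Gupta et al. [4] prove that posterior sampling with isotropic scores takes superpolynomial time if one-way functions exist, and exponential time under a stronger assumption. Bruna and Han [5] give sufficient conditions for tractability and relate the general problem to Ising models. Our lower bound is unconditional and has the exact constant in the exponent. It counts black-box evaluations, so it does not imply their computational statements.

Xun and Price [6] prove an $\tilde\Omega(\sqrt d)$ query bound for *unconditional* sampling, and [7, 8] obtain matching bounds that depend on the score accuracy. We borrow from [6] the random codebook and the suppression of the score on atypical inputs. The averaging estimate behind it is soft covering [15]. Here we hide one codeword from an algorithm that has already observed it. A minimax argument selects the inputs to suppress, together with Csiszár's conditioning argument [16].

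Particle methods for diffusion posteriors appear in [9, 10, 11]. Aghapour et al. [12] bound the error of projection samplers by a conditional mutual information, and Zhu and Lu [13] study the complexity of particle methods with approximate rewards. Our first-stage weight is the forward-path likelihood estimator of [24], and our truncation estimates follow [14]. The quantity $\delta$ is the secrecy capacity of a Gaussian vector wiretap channel under a covariance constraint [17, 18]. The coupling in Section 3.2 uses the channel-enhancement idea from that literature. Lemma 3.1 is a standard stochastic localization estimate [23], adapted to matrix-valued schedules.

## 5 Limitation and Conclusion

For linear equations, the worst-case cost of training-free restoration is governed by a single distance between the observation and the forward equation. Changing the evolution operator moves the advantage from one degradation to another.

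The theorem concerns finite resolution and does not cover the nonlinear drifts allowed in [1]. Its error term contains $K$, so it need not identify the leading constant when $K$ is proportional to $d$, and it says nothing about exact scores. The hard data law has a very large support and is adversarial, so the result does not contradict good performance on natural images.

## A Matrix Estimates

Poincaré's separation theorem [22] says that the eigenvalues of a compression are dominated by the largest eigenvalues of the matrix. It gives

$$\delta(P,Q)=\max_E\ \tfrac12\log\frac{\det E^\top PE}{\det E^\top QE}, \tag{7}$$

where $E$ ranges over matrices with linearly independent columns, and the empty matrix gives $0$. Hence $\delta$ satisfies the triangle inequality, increases with $P$, decreases with $Q$, and does not increase under compression. From the definition, $\operatorname{dist}$ is invariant under inversion. Therefore

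$$\operatorname{dist}(\Pi_t(\Sigma),\Pi_t(\Sigma'))\le\operatorname{dist}(\Sigma,\Sigma'),\qquad\delta(P,Q)-\delta(Q,P)=\tfrac12\log\frac{\det P}{\det Q}. \tag{8}$$

For matrices with spectra in $[1/8,8]$, scalar estimates give

$$\operatorname{dist}(P,Q)\le C\|P-Q\|_1,\qquad\|P-\mathbf I\|_2^2\le CD(P). \tag{9}$$

**Lemma A.1.**

*(i) For every $\Sigma\succ0$ there is $\Sigma'\in\mathcal S(D(\Sigma))$, with spectrum in $[1/4,4]$, such that*

$$\operatorname{dist}(\Sigma,\Sigma')\le C\big(D(\Sigma)+\|\Sigma_{11}-\mathbf I\|_1\big).$$

*(ii) If $K\ge1$ and $0\le K'\le K$, there are $t$ and $\Sigma\in\mathcal S(K')$, with spectrum in $[1/4,4]$, such that*

$$\operatorname{dist}(\Pi_t(\Sigma),\Pi)\le\Delta(K)+CK+C(K-K')\sqrt{d/K}.$$

*Proof.* (i) Obtain $\Sigma^\flat$ by clipping the eigenvalues of $\Sigma$ to $[1/2,2]$. Outside this interval, both $|\lambda-1|$ and $|\log\lambda|$ are at most $4(\lambda-1-\log\lambda)$. So $\|\Sigma-\Sigma^\flat\|_1$ and $\operatorname{dist}(\Sigma,\Sigma^\flat)$ are at most $8D(\Sigma)$.

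Put $N=\operatorname{diag}((\Sigma^\flat_{11})^{-1/2},\mathbf I)$ and $\Sigma'=N\Sigma^\flat N$. Then $\Sigma'_{11}=\mathbf I$, the spectrum of $\Sigma'$ lies in $[1/4,4]$, and

$$D(\Sigma')=D(\Sigma^\flat)-D(\Sigma^\flat_{11})\le D(\Sigma).$$

Moreover,

$$\|\Sigma'-\Sigma^\flat\|_1\le C\|\Sigma^\flat_{11}-\mathbf I\|_1\le C\big(\|\Sigma_{11}-\mathbf I\|_1+D(\Sigma)\big).$$

The claim follows from (9).

(ii) Apply (i) to a pair that is within $1$ of the infimum (4), and let $\Sigma'$ be the result. Put $\Sigma=\mathbf I+(K'/K)(\Sigma'-\mathbf I)$. Convexity gives $D(\Sigma)\le K'$. By (9), $\|\Sigma'-\mathbf I\|_1\le C\sqrt{dK}$. Now use (8) and (9). $\square$

**Proof of Corollary 2.2.** The time $t_*$ exists because $J_T\le1/2\le J$. As $t$ increases, $\delta(\Pi_t,\Pi)$ decreases and $\delta(\Pi,\Pi_t)$ increases. By (8), they agree at $t_*$. Their maximum is therefore smallest at $t_*$, where it is half their sum. It is at most $\delta(\Pi,\mathbf I)=J$. This part does not use Theorem 2.1. The last claim follows from that theorem and Lemma A.1(ii) with $K'=0$. $\square$

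## B Proof of the Lower Bound in Theorem 2.1

Since $\Delta(K)\le J$, we may assume that $J$ exceeds a large constant times $\mathcal E$. Let $\gamma=\mathcal N(0,\mathbf I)$.

### B.1 The Data

Let $M=\lfloor10^{-4}e^{J-10\sqrt d}\rfloor$. Draw $\theta_1,\dots,\theta_M$ independently from $\gamma$, and let $\nu$ be uniform on these points. By symmetry, we may assume that $O$ is generated from $\theta_1$.

*The law $\nu$ belongs to $\mathcal P$ with probability at least $0.99$.* Put $A_j=\theta_j\theta_j^\top-\mathbf I$. The operator $M^{-1}\sum_jA_j\otimes A_j$ on symmetric matrices has mean $2\,\mathrm{Id}$. Its expected squared Hilbert–Schmidt deviation is at most $Cd^4/M$. So its norm is at most $16$ with probability at least $0.99$, and this implies (1).

*The posterior identifies $\theta_1$.* The posterior weight of $\theta_j$ is proportional to $e^{\imath(\theta_j,O)}$, where $\imath$ is the information density of $(\theta,O)$ under $\gamma$. The variable $\imath(\theta_1,O)$ has mean $J$. Its variance is the sum of the squared canonical correlations, which is at most $d$. Also, $\mathbb Ee^{\imath(\theta_j,O)}=1$ for $j>1$. By the Chebyshev and Markov inequalities, the other codewords have total posterior mass at most $0.01$ with probability at least $0.98$. Hence a posterior sample that is conditionally independent of the planted index differs from $\theta_1$ with probability at most $0.03$.

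### B.2 The Inputs to Suppress

Let $k_s(\theta,u)$ be the density of $U_s$ given $\theta$. Put

$$g_s(u)=\int k_s(\theta,u)\,\gamma(\mathrm d\theta),\qquad\imath_s=\log(k_s/g_s),$$

and let $P_s$ be the law of $(\theta,U_s)$ when $\theta\sim\gamma$. Put $K_1=K+\log(C_3d)$, where $C_3$ is fixed in B.3. Call a pair $(\theta,u)$ *heavy* if $\imath_s(\theta,u)\ge\log M-K_1$.

Fix a large absolute constant $C_1$. A *test* is a triple $(\phi,\Omega,\Theta)$ in which $\phi$ is a quadratic form in $(\theta,u)$ plus a constant, $0\preceq\Omega\preceq\mathbf I$, and $\Theta$ is symmetric with $\|\Theta\|\le C_1$. Writing

$$\psi(\theta,\mathsf m)=\tfrac12\big(|\Omega^{1/2}\Pi^{1/2}(\theta-\mathsf m)|^2-\operatorname{Tr}\Omega\big)-\big(\theta^\top\Theta\theta-\operatorname{Tr}\Theta\big),$$

we require that

$$\int e^{\phi(\theta,u)+\psi(\theta,\mathsf m)}\,\mathcal N(\mathrm d\theta;\mathsf m,\Pi^{-1})\le1\qquad\text{for all }u,\mathsf m. \tag{10}$$

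By Hölder's inequality, the tests form a convex set. It contains the zero triple.

**Lemma B.1.** *There is a number $a\ge\Delta(K)-C\mathcal E$ such that every $s\in[t_0,T]$ has a test with $P_s(\text{heavy},\ \phi<a)\le e^{-K_1}$.*

*Proof.* Put $Z=\mathbf F_s(u-\theta)$, and let $\mathbb E_\Sigma$ denote expectation when $(\theta,Z)\sim\mathcal N(0,\Sigma)$. The set

$$\mathcal K=\{\Sigma\succ0:D(\Sigma)\le K_1,\ \mathbb E_\Sigma\imath_s\ge\log M-K_1\}$$

is compact and convex. Fix $\Sigma\in\mathcal K$, and abbreviate $Q=\Pi_s(\Sigma)$ and $e=\|\Sigma_{11}-\mathbf I\|_1$.

Write $\imath_s$ as the logarithm of the Gaussian posterior density of $\theta$ divided by its prior density. Nonnegativity of relative entropy then gives

$$\mathbb E_\Sigma\imath_s\le\tfrac12\log\det Q+\tfrac12\operatorname{Tr}(\Sigma_{11}-\mathbf I).$$

By (8) and the choice of $M$, it follows that

$$\operatorname{dist}(Q,\Pi)\le\delta(Q,\Pi)+K_1+C\sqrt d+e/2 .$$

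Lemma A.1(i) now yields, for $C_1$ large enough,

$$\delta(Q,\Pi)+C_1e\ \ge\ \Delta(K_1)-C(K_1+\sqrt d)=:a+1. \tag{11}$$

Since $K_1-K\le CL$, Lemma A.1(ii) shows that $a\ge\Delta(K)-C\mathcal E$.

Next we find a test whose mean is the left side of (11). Under $\Sigma$, the conditional covariance of $\Pi^{1/2}\theta$ given $u$ is $\Pi^{1/2}Q^{-1}\Pi^{1/2}$. Let $\Omega$ project onto its eigenvectors with eigenvalues below $1$. Let $q_u$ be the conditional density of $\Omega\Pi^{1/2}\theta$ on the range of $\Omega$. Set $\Theta=C_1\operatorname{sign}(\Sigma_{11}-\mathbf I)$ and

$$\phi=\log q_u(\Omega\Pi^{1/2}\theta)+\tfrac12\operatorname{Tr}\Omega\,\log(2\pi\mathrm e)+\theta^\top\Theta\theta-\operatorname{Tr}\Theta .$$

Then $e^{\phi+\psi}$ is $q_u$ divided by the density of $\Omega\Pi^{1/2}\theta$ under $\mathcal N(\mathsf m,\Pi^{-1})$. So (10) holds, and $\mathbb E_\Sigma\phi=\delta(Q,\Pi)+C_1e$.

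The payoff $\mathbb E_\Sigma\phi$ is continuous and affine in each argument, both domains are convex, and $\mathcal K$ is compact. By Sion's theorem [21], the minimum over $\mathcal K$ and the supremum over tests may be exchanged. Hence a single test satisfies $\mathbb E_\Sigma\phi\ge a$ for every $\Sigma\in\mathcal K$. If $\mathcal K$ is empty, take the zero test.

Suppose that the event $\{\text{heavy},\ \phi<a\}$ had probability greater than $e^{-K_1}$. Conditioning $P_s$ on it gives a law with relative entropy less than $K_1$ from $P_s$. Let $\Sigma$ be the second-moment matrix of $(\theta,Z)$ under this law. The Gaussian maximizes entropy for given second moments, so $D(\Sigma)\le K_1$. The means of $\imath_s$ and $\phi$ depend only on second moments. Thus $\Sigma\in\mathcal K$ and $\mathbb E_\Sigma\phi<a$, which is a contradiction. $\square$

### B.3 The Score Model

Divide the window into $\lceil\ell\rceil$ cells, on each of which $\log\det\Gamma_t$ changes by at most $1$. For $t$ in a cell, let $s\ge t$ be the right endpoint of that cell. Then $\Gamma_t\succeq\Gamma_s$, and hence

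$$k_t\le\sqrt{\mathrm e}\,k_s. \tag{12}$$

We use the notion of heaviness and the test $(\phi_s,\psi_s)$ belonging to $s$. Put $z=\mathbf F_t(u-\theta)$ and $\zeta^2=8(d+K_1)$, and define

$$\mathsf V=\{\text{heavy},\ \phi_s\ge a,\ |z|\le\zeta\},\qquad\mathsf L=\{\text{not heavy},\ |z|\le\zeta\}.$$

The model keeps the codewords in $\mathsf V$, replaces those in $\mathsf L$ by their expectation, and drops the rest:

$$(\hat p,\hat n)(u)=\frac1M\sum_j\big[k_t\,(1,z)\,\mathbf 1_{\mathsf V}\big](\theta_j,u)+\int\big[k_t\,(1,z)\,\mathbf 1_{\mathsf L}\big](\theta,u)\,\gamma(\mathrm d\theta).$$

Set $\hat z=\hat n/\hat p$, with $0/0=0$, and $\hat m_t(u)=u-\mathbf F_t^{-1}\hat z$. Note that $|\hat z|\le\zeta$.

Let $(p_1,n_1)$ be the empirical average of $k_t(1,z)$ restricted to $\mathsf V\cup\mathsf L$. Let $(p_2,n_2)$ be the average over its complement, and put $p=p_1+p_2$. Then

$$\operatorname{err}(t)\le2\int\frac{|n_1-p_1\hat z|^2}{p}\,\mathrm du+2\int\frac{|n_2-p_2\hat z|^2}{p}\,\mathrm du .$$

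By Cauchy–Schwarz, the second integral has expectation at most

$$\mathbb E_{P_t}\big[(|z|+\zeta)^2\,\mathbf 1_{(\mathsf V\cup\mathsf L)^c}\big]\le Cd\,e^{-K_1}.$$

Here we used Lemma B.1, (12), and the Gaussian bound $\mathbb P(|z|>\zeta)\le e^{-2K_1}$.

For the first integral, note that

$$n_1-p_1\hat z=(n_1-\hat n)-(p_1-\hat p)\hat z,\qquad|n_1-p_1\hat z|\le2\zeta p_1 .$$

Use the identity when $p_1\ge\hat p/2$, and the inequality otherwise. In both cases,

$$\frac{|n_1-p_1\hat z|^2}{p}\le C\,\frac{|n_1-\hat n|^2+\zeta^2(p_1-\hat p)^2}{\bar p},\qquad\bar p:=\int k_t\mathbf 1_{\mathsf L}\,\mathrm d\gamma\le\hat p .$$

If $\bar p=0$, the left side vanishes almost surely. Both differences are centered averages of $M$ independent terms supported on $\mathsf L$. On $\mathsf L$ we have $k_t\le\sqrt{\mathrm e}\,Me^{-K_1}g_s(u)$. So the right side has expectation at most

$$C\zeta^2\,\frac{\int k_t^2\mathbf 1_{\mathsf L}\,\mathrm d\gamma}{M\bar p}\le C\zeta^2e^{-K_1}g_s(u).$$

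Integrating over $u$ gives $\mathbb E\operatorname{err}(t)\le Cde^{-K_1}$ for every $t$. Choose $C_3$ so that this is at most $e^{-K}/100$. Then the model is $K$-accurate with probability at least $0.99$.

### B.4 Hiding the Observed Codeword

Consider an algorithm with budget $N$. Its *null run* uses the same $O$ and the same internal randomness, but deletes the term $j=1$ from $(\hat p,\hat n)$. Condition on $O$, on $\theta_2,\dots,\theta_M$ and on the internal randomness. The null run is then deterministic, and $\theta_1\sim\mathcal N(\mathsf m_O,\Pi^{-1})$, where $\mathsf m_O$ is the Gaussian posterior mean. The two runs agree unless some null query satisfies $\phi_s(\theta_1,u)\ge a$.

Each $\psi_s(\theta_1,\mathsf m_O)$ is a sum of two centered quadratic forms in standard Gaussian vectors, with bounded operator norms. Such forms satisfy

$$\mathbb P\big(|\xi^\top A\xi-\operatorname{Tr}A|>2\|A\|_2\sqrt x+2\|A\|x\big)\le2e^{-x}.$$

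So, with probability at least $0.99$, we have $\psi_s\ge-C\sqrt{dL}$ in all the cells simultaneously. By (10) and Markov's inequality, the two runs differ with probability at most

$$0.01+N\exp(-a+C\sqrt{dL}). \tag{13}$$

By Anderson's inequality, the null output satisfies $|\Pi^{1/2}(\hat\theta-\theta_1)|\le\sqrt d/2$ with probability at most $\mathbb P(\chi_d^2\le d/4)\le0.3$.

On the other hand, the random instance is admissible with probability at least $0.98$. Suppose that the algorithm succeeds, with radius $\sqrt d/2$, on every admissible instance. By B.1, its real output satisfies the same inequality with probability at least $0.98\cdot0.9-0.03>0.85$. Hence (13) is at least $0.55$, and $\log N\ge\Delta(K)-C\mathcal E$. $\square$

## C Proof of the Upper Bound in Theorem 2.1

### C.1 Proof of Lemma 3.1

Take a uniformly shifted grid of spacing $h=e^{-K}/d^2$ in the variable $\log\det\Gamma_s$, and insert $T$, $t$ and $t_0$. Comparing covariances shows that, under $P$,

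$$\xi_{i+1}-\xi_i=R_i\theta+R_i^{1/2}N_i,$$

where the $N_i$ are standard Gaussian and independent of each other and of $(\theta,\xi_0)$. Moreover, $\xi_i$ is sufficient for $\theta$ given $\xi_0,\dots,\xi_i$. Also, $\operatorname{Tr}(\Gamma_{s_i}^{-1}R_i)\le e^h-1\le2h$.

Put $V_i=R_i^{1/2}(\theta-m_{s_i}(U_{s_i}))$. Since $V_i$ is conditionally centered, step $i$ contributes at most

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(V_i+N_i\mid\xi_i)\,\|\,\gamma\big)+h\operatorname{err}(s_i).$$

For a centered $V$, observe the process $sV+W_s$, and let $\bar V_s$ and $\mathrm{Cov}_s$ be the posterior mean and covariance of $V$. Girsanov's formula and the filtering equation $\mathrm d\bar V_s=\mathrm{Cov}_s\,\mathrm d\bar W_s$, where $\bar W$ is the innovation process, give

$$\mathrm{KL}(\operatorname{Law}(V+N)\|\gamma)\le\tfrac12\int_0^1\mathbb E|\bar V_s|^2\,\mathrm ds=\tfrac12\int_0^1\!\!\int_0^s\mathbb E\|\mathrm{Cov}_{s'}\|_2^2\,\mathrm ds'\,\mathrm ds\le\tfrac14\mathbb E|V|^4 .$$

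With $Z=\mathbf F_{s_i}(U_{s_i}-\theta)$, we have $|V_i|^2\le2h\,|Z-\mathbb E[Z\mid\xi_i]|^2$. Hence $\mathbb E|V_i|^4\le Ch^2d^2$.

At the times $T$ and $t$, the substitute $\hat m(u)=u$ has error at most $d$. Over the shifted grid, the expectation of $h\sum_i\operatorname{err}(s_i)$ is at most $\ell e^{-K}$ by (2). The initialization costs at most $\frac12\mathbb E\,\theta^\top\Gamma_T\theta\le\frac52e^{-K}$. The expected total is therefore at most $C(1+\ell)e^{-K}$, and Markov's inequality finishes the proof. $\square$

### C.2 The Weights

Fix a grid for which the bound of Lemma 3.1 holds. Define the target law

$$\tilde P(v,w,o)=P(w)\,k(y,o\mid w)\,f(v\mid y)=P(v,w)\,r\,k(o\mid w,y).$$

We use the following consequence of (1). Let $\xi$ be standard Gaussian and independent of $w$. Let $\mathbb H$ be symmetric, with a positive semidefinite $w$-block. Then

$$\mathbb E\big((w,\xi)^\top\mathbb H(w,\xi)-\operatorname{Tr}\mathbb H\big)_+\le C\|\mathbb H\|_2. \tag{14}$$

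To see this, substitute $w=\theta+\Gamma_{t_0}^{-1/2}N$. Since $\Gamma_{t_0}\succeq d\,\mathbf I$, the substitution at most doubles the Hilbert–Schmidt norm and changes the trace by at most $\|\mathbb H\|_2$. Bound the $\theta$-block by (1). The mixed and Gaussian blocks have variance at most $C\|\mathbb H\|_2^2$, because $\mathbb E\,\theta\theta^\top\preceq5\mathbf I$.

**The Tilt** Under $\tilde P$,

$$\log r=\tfrac12|Hw+\Xi^{1/2}\xi|^2-\tfrac12|\xi|^2-\tfrac12\log\det\Xi .$$

For standard Gaussian $w$, its mean is $D(\Sigma)\le K'$. Its quadratic form has Hilbert–Schmidt norm at most $C\sqrt K$, by (9) and the spectral bound on $\Sigma$. So (14) gives

$$\tilde P(r>B)\le\eta,\qquad B:=\exp(K'+C\sqrt K/\eta).$$

This constant $C$ does not depend on $C_2$. Choose $C_2$ so large that $B\cdot\mathrm{KL}(P\|\hat P)\le\eta^2$.

**The Information Densities** By (W), $\|\mathbf S-\mathbf I\|_1\le C/C_0$. The matrix $\Pi'$ is obtained from the formula for $\Pi_t(\Sigma)$ by replacing $\Sigma^{-1}$ with $\operatorname{diag}(\mathbf I,\mathbf S)\,\Sigma^{-1}\operatorname{diag}(\mathbf I,\mathbf S)$. So (7) and (9) give $\operatorname{dist}(\Pi',\Pi)\le\Delta(K)+C\mathcal E$.

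For standard Gaussian $w$, data processing through $x$ gives

$$I(w;y\mid o)\le\tfrac12\log\frac{\det\Pi_\vee}{\det\Pi}\le\delta(\Pi',\Pi)+\tfrac12,\qquad I(w;o\mid y)\le\delta(\Pi,\Pi')+\tfrac12 .$$

These are the Gaussian means of $\log\frac{k(y\mid w,o)}{g(y\mid o)}$ and $\log\frac{k(o\mid w,y)}{g(o\mid y)}$.

Each of these logarithms equals a constant plus $\frac12|\zeta_1|^2-\frac12|\zeta_2|^2$, where $\zeta_1,\zeta_2\in\mathbb R^d$ are whitened residuals. The residual $\zeta_2$ depends only on the channel noise. The form therefore has a positive semidefinite $w$-block and Hilbert–Schmidt norm at most $\sqrt d$. By (14), there is $B_1\ge1$ with $\log B_1\le\Delta(K)+C\mathcal E$ such that each ratio exceeds $B_1$ with $\tilde P$-probability at most $\eta$.

**Replacing the True Chain** Let $\hat Q(v,w,o)=\hat P(v,w)\,b\,g(o\mid y)$. We have

$$|P-\hat P|\le2\sqrt P\,\big|\sqrt P-\sqrt{\hat P}\big|+\big(\sqrt P-\sqrt{\hat P}\big)^2,\qquad\int\big(\sqrt P-\sqrt{\hat P}\big)^2\le\mathrm{KL}(P\|\hat P),$$

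and $\int rP=1$. By Cauchy–Schwarz,

$$\|\tilde P-\hat Q\|_{L^1}\le2\eta+\int|P-\hat P|\,r\,\mathbf 1_{\{r\le B\}}\le2\eta+2\eta+\eta^2\le5\eta. \tag{15}$$

### C.3 The Output Law

First let the input $o$ have the marginal density $\pi$ of $\tilde P$. Write $\bar a$ and $\bar b$ for the averages of the weights, and put $\mathsf Z=\bar a\,\bar b\,g(o)/\pi(o)$. Since $g(o)g(y\mid o)=g(y)g(o\mid y)$, averaging over the two stages gives

$$\mathbb E[\mathsf Z\,\varphi(o,\hat\theta)]=\int\varphi(o,w)\,\mathrm d\hat Q,\qquad\mathbb E\big[\bar a\,g(o)/\pi(o)\big]=1 \tag{16}$$

for every bounded $\varphi$. It remains to show that $\mathsf Z$ is close to $1$.

Let $\mathsf Z_1$ be the conditional mean of $\mathsf Z$ given $o$ and the first stage. Since $b\le BB_1$, the conditional variance of $\mathsf Z$ is at most $n^{-1}BB_1\,\mathsf Z_1\,\bar ag(o)/\pi(o)$. By (15) and (16), $\mathbb E\mathsf Z_1\le2$. Cauchy–Schwarz gives

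$$\mathbb E|\mathsf Z-\mathsf Z_1|\le\sqrt{2BB_1/n}\le\eta .$$

Next,

$$\mathsf Z_1=\frac1n\sum_i\frac{\hat Q(v_i,o)}{\pi(o)\,g(y_i\mid o)\,f(v_i\mid y_i)} .$$

By (15), replacing $\hat Q$ with $\tilde P$ changes this by at most $5\eta$ in $L^1$. The summands then become $\varrho(y_i,o)$, where $\varrho=\tilde P(y\mid o)/g(y\mid o)$. Given $o$, they are independent and have mean $1$.

Under $\tilde P$, the ratio $\tilde P(y\mid o)/k(y\mid w,o)$ has mean $1$. Markov's inequality and the choice of $B_1$ therefore give $\tilde P(\varrho>B_1/\eta)\le2\eta$. Truncating at $B_1/\eta$ yields

$$\mathbb E\Big|\frac1n\sum_i\varrho(y_i,o)-1\Big|\le\sqrt{\frac{B_1}{\eta n}}+4\eta\le5\eta .$$

Altogether, $\mathbb E|\mathsf Z-1|\le11\eta$. By (15) and (16), the law of $(o,\hat\theta)$ is within $16\eta$ in total variation of the law of $(\mathbf Aw+Z',w)$.

Finally, (W) gives $\mathbb E|\Pi^{1/2}(w-\theta)|^2\le1/C_0$. Hence replacing $\mathbf Aw+Z'$ by the true input $O$ costs at most $C_0^{-1/2}$ in total variation, in each of these two laws. Couple $\hat\theta$ with $w$ conditionally on $O$, and then draw $\theta'$ from the law of $\theta$ given $(w,O)$. Including the event of a bad grid, the failure probability in (3) is at most

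$$0.01+16\eta+2C_0^{-1/2}+C_0^{-1}\le1/10 .$$

The number of evaluations satisfies $\log(2nm)\le\Delta(K)+C\mathcal E$. $\square$

## D Proofs for Section 2.3

### D.1 Proof of Corollary 2.3

It suffices to show that $\Delta(K)$ equals the bracket in (5) up to $O(K)$. Constants may now depend on $p$ and $\alpha_0$.

Take $\Pi$ diagonal, and let $S$ index its $pd$ larger entries. Put $\omega_i=1-p$ on $S$ and $\omega_i=-p$ off $S$. Then

$$\tfrac12\log\Pi_{ii}=\alpha_*+\mu\omega_i,\qquad\sum_i\omega_i^2=p(1-p)d .$$

Write $\Pi_t=e^{2\alpha_t}\mathbf I$ and $V_t=\frac12(1-e^{-4\alpha_t})$. The columns of $\binom{\mathbf I}{-\mathbf F_t}$ are $e^{\alpha_t}\mathsf u_i$, where the $\mathsf u_i$ are orthonormal. Let $A_t$ be $-\sum_i\omega_i\mathsf u_i\mathsf u_i^\top$ with its $\theta$-block set to zero. Then

$$\|A_t\|\le1,\qquad\|A_t\|_2^2=2p(1-p)V_td .$$

**Lower Bound** By Lemma A.1(i), we may assume, at a cost of $O(K)$, that $\Sigma\in\mathcal S(K)$ has spectrum in $[1/4,4]$. Put $Q=\Pi_t(\Sigma)$. For any index set $S'$, Taylor expansion and (9) give

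$$\tfrac12\log\det Q_{S'S'}=|S'|\alpha_t-\tfrac12\sum_{i\in S'}\mathsf u_i^\top(\Sigma-\mathbf I)\mathsf u_i+O(K).$$

Apply (7) with the coordinates in $S$ for $\delta(\Pi,Q)$, and with those in $S^c$ for $\delta(Q,\Pi)$. Since $\Sigma_{11}=\mathbf I$, we obtain

$$(1-p)\,\delta(\Pi,Q)+p\,\delta(Q,\Pi)\ge p(1-p)\mu d-\tfrac12\operatorname{Tr}A_t(\Sigma-\mathbf I)-O(K).$$

For $0<\lambda\le1/2$, the relative entropy of $\mathcal N(0,\Sigma)$ from $\mathcal N(0,(\mathbf I-\lambda A_t)^{-1})$ is nonnegative. This gives

$$\tfrac12\operatorname{Tr}A_t(\Sigma-\mathbf I)\le\frac K\lambda+\Big(\frac\lambda4+\frac{\lambda^2}2\Big)\|A_t\|_2^2 .$$

With $\lambda=\min\{1/2,\,2\sqrt K/\|A_t\|_2\}$, the right side is at most $\sqrt K\|A_t\|_2+O(K)$.

It remains to replace $V_t$ by $V$. Let $\kappa=|\delta(\Pi,Q)-\delta(Q,\Pi)|$. By (8) and (9), $d\,|\alpha_t-\alpha_*|\le\kappa+O(\sqrt{dK})$. Since $\sqrt{V_t}\le\sqrt V+O(|\alpha_t-\alpha_*|)$, the replacement costs $O(\kappa\sqrt{K/d}+K)$. On the other hand, $\operatorname{dist}(Q,\Pi)$ exceeds the weighted average above by at least $\min\{p,1-p\}\,\kappa$. This absorbs the term in $\kappa$ when $K\le cd$. Together with $\Delta(K)\ge0$, this proves the lower bound.

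**Upper Bound** Take $t=t_*$ and $\Sigma=\mathbf I+\lambda A_{t_*}$ for small $\lambda\ge0$. Then $\Pi_t(\Sigma)$ is diagonal, and

$$\tfrac12\log\Pi_t(\Sigma)_{ii}=\alpha_*+\lambda V\omega_i+O(\lambda^2),\qquad D(\Sigma)=\tfrac12\lambda^2p(1-p)Vd\,\big(1+O(\lambda)\big).$$

Hence $\operatorname{dist}(\Pi_t(\Sigma),\Pi)=p(1-p)d\,|\mu-\lambda V|+O(\lambda^2d)$. Put $\lambda_K=\sqrt{2K/(p(1-p)Vd)}$, and choose

$$\lambda=\min\{\mu/V,\ \lambda_K(1-C'\lambda_K)\}$$

with $C'$ large. Then $D(\Sigma)\le K$, and the distance is the bracket in (5) up to $O(\lambda_K^2d)=O(K)$. $\square$

### D.2 Proof of Corollary 2.4

In both parts, all the observations have the same $J$, and hence the same $t_*$.

For part 1, let $S$ be the observed set. Applying (7) to the unobserved coordinates gives

$$\Delta(0)\ge\tfrac12\log\det(\Pi_{t_*})_{S^cS^c}.$$

Szász's inequality [22] states that the geometric mean of the principal minors of order $j$ of a positive definite $d\times d$ matrix $P$ is at least $(\det P)^{j/d}$. Hence $\mathbb E\,\Delta(0)\ge(1-p)J$. If $\Pi_{t_*}$ is scalar, Corollary 2.2 gives equality.

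Part 2 is the triangle inequality for $\operatorname{dist}$, applied through $\Pi_{t_*}$. $\square$
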